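# ONE DIFFICULTY SCORE IS WORTH AT MOST FOUR PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Difficulty-calibrated conformal prediction learns one scalar difficulty score and adapts it to a target task through a monotone link. We ask how many tasks a single score can serve, even when it is designed with full knowledge of all of them. The problem reduces to approximating a random vector by a coordinatewise monotone curve. We prove that, in every dimension, such a curve explains no more variance of a Gaussian vector than its four leading principal components. The statement is false for three. For independent coordinates of unit variance, the optimal explained variance approaches a universal constant $c_*$ with $3.749<c_*\le4$. This constant also governs conditional coverage. When tasks combine a shared latent difficulty with independent Gaussian components, no score improves on the latent one by more than a bounded number of tasks' worth of squared coverage error. That number tends to $c_*$ as the task-specific spread vanishes. Unimodal links raise the capacity for $m$ independent tasks to $(2+o(1))\log m$.

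## 1 INTRODUCTION

A pretrained model is valuable because it can be adapted many times. It is natural to hope that its uncertainty information can be reused as widely. Conformal prediction supplies marginal coverage for each downstream task, including under a known covariate shift (Tibshirani et al., 2019). It does not ensure that easy and hard inputs are covered equally often.

Difficulty-calibrated conformal prediction (DC-CP; Anonymous, 2026) addresses this imbalance. It computes a score $D(x)$ once, from a source task. Each target then divides its loss by an isotonic function of $D$, with a direction of its own choosing. The method's analysis treats one target, for which a perfect score exists whenever the loss follows a scale model.

With several targets, however, the tasks may disagree about which inputs are hard. A real number can encode arbitrarily much information, and every task has an infinite-dimensional family of links. Counting dimensions therefore gives no limit. How much of the tasks' coverage error can one well-designed score remove?

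Here we answer this question for Gaussian log-difficulties. A score that is linear in the log-difficulties explains at most one principal component's worth of their variance. A nonlinear score can exceed three components, and no score exceeds four. The limit persists with unlimited source and target data.

## 2 Methods

### 2.1 Difficulty calibration for several tasks

Let $X$ follow the deployment distribution, let $\ell_1,\dots,\ell_m$ be the task losses, and put $\tau=1-\alpha\in(0,1)$. A *shared-score rule* consists of a measurable real score $D=D(X)$ and positive monotone links $h_1,\dots,h_m$. Each link may increase or decrease. Task $j$ is covered when $\ell_j\le q_jh_j(D)$, where $q_j$ is the population $\tau$-quantile of $\ell_j/h_j(D)$. Constant links give the population version of weighted conformal prediction (WCP).

We measure error by

$$\mathcal E_j^2=\mathbb E(\pi_j-\tau)^2,\qquad \pi_j=\mathbb P\{\ell_j\le q_jh_j(D)\mid X\}.$$

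The conditional coverage error (CCE) of Anonymous (2026) conditions on $D$ instead. It vanishes for a constant score, so it cannot be used to choose among scores. The two criteria agree under that paper's Difficulty Transfer Hypothesis, which states that $\ell_j=g_j(D)Z_j$ with $Z_j$ independent of $X$.

Except in Proposition 5, we assume that each task satisfies this hypothesis for its own log-difficulty $G_j$:

$$\ell_j=e^{G_j(X)}Z_j,\qquad Z_j\perp\!\!\!\perp X,\qquad \log Z_j\sim F. \tag{1}$$

We require $F$ to have a $C^1$ density with $f(x)+|f'(x)|\le C/(1+x^2)$, and $f(z)>0$ at the point where $F(z)=\tau$. Half-normal, exponential and log-normal $Z_j$ all qualify. Write $\beta=f(z)^2$. With $u_j=\log(q_jh_j)$,

$$\pi_j=F\big(u_j(D)-G_j\big),\qquad \mathbb E\pi_j=\tau. \tag{2}$$

### 2.2 Scores as monotone curves

Call a nonempty set $\Gamma\subset\mathbb R^m$ a *chain* if it is totally ordered coordinatewise after the signs of some coordinates are reversed. The range of $(u_1,\dots,u_m)$ is a chain. Every line is a chain, and chains are preserved by translations, dilations and coordinatewise nondecreasing maps.

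For $\xi\sim N(0,\Sigma)$, the largest variance explained by a chain is

$$V(\Sigma)=\operatorname{tr}\Sigma-\inf_\Gamma\mathbb E\operatorname{dist}(\xi,\Gamma)^2
=\sup_\Gamma\mathbb E\sup_{\gamma\in\Gamma}\big(2\langle\xi,\gamma\rangle-|\gamma|^2\big).$$

Here and below, suprema of continuous processes over chains reduce to finite chains by separability and monotone convergence. Define

$$c_*=\sup_mV(I_m).$$

Appending a zero coordinate shows that $V(I_m)$ is nondecreasing in $m$.

### 2.3 Why one score is not enough

**Theorem 1 (capacity of a shared score; informal).** *To first order in the spread of Gaussian log-difficulties, the best shared score removes a fraction $V(\Sigma)/\operatorname{tr}\Sigma$ of the total squared coverage error. This never exceeds the share of the four leading principal components, and it can exceed the share of the leading three.*

The number four has a short explanation. Along an increasing chain, the positive part of $\gamma$ grows and the negative part shrinks. Each part defines a likelihood-ratio process that obeys Ville's inequality, although it need not be a martingale. Each maximal log-likelihood ratio thus has mean at most one. There are two parts, and explained variance is twice a log-likelihood ratio.

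## 3 Related work

Normalized conformal scores predate DC-CP (Lei et al., 2018). The classical obstructions to conditional coverage concern distribution-free inference from finite samples (Vovk, 2012; Barber et al., 2021). The obstruction studied here concerns the shared representation and holds for a known distribution.

The closest mathematical work is on ordered linear smoothers (Kneip, 1994). Bellec & Yang (2020) show that an ordered family has dimension-free complexity, and that a union of $N$ such families costs $O(\log N)$. Their constants are unspecified. Lemma 8 adapts their chaining and slicing argument, which would yield a comparison with *some* fixed number of principal components. To identify that number we use association instead, an idea from the maximal inequalities of Newman & Wright (1982). The matching construction uses Brownian motion with parabolic drift (Janson et al., 2010).

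Lim et al. (2025) establish existence and estimation results for monotone principal curves. Statistical seriation estimates a common ordering that is assumed to exist (Flammarion et al., 2019). Gao et al. (2026) compare the principal basis with other bases for retaining a Gaussian vector's largest coordinates. To our knowledge, the four-component theorem, its optimality and the coverage results below are new.

## 4 Results

### 4.1 Monotone curves against principal components

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros.

**Theorem 2 (four components).** *We have $3.749<c_*\le4$. For every $m$ and $\Sigma$,*

$$\lambda_1\le V(\Sigma)\le\lambda_1+\lambda_2+\lambda_3+(c_*-3)\lambda_4. \tag{3}$$

*Consequently, every chain satisfies*

$$\mathbb E\operatorname{dist}(\xi,\Gamma)^2\ge\sum_{i\ge5}\lambda_i.$$

*The coefficient of $\lambda_4$ in (3) cannot be reduced. In particular, the last sum cannot start at $i=4$.*

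For independent tasks, averaging the difficulties is far from optimal. If $D=\langle w,\xi\rangle$, then $\mathbb E[\xi\mid D]$ is linear in $D$, so arbitrary links explain at most $\lambda_1$. The score constructed in Section B.1 does more than $3.749$ times as well. It lists the tasks in a fixed order and estimates a change point in the sequence $\xi_1,\dots,\xi_m$. Each of its links takes only two values.

### 4.2 Main result I: correlated tasks

**Theorem 3 (removable coverage error).** *In model (1), let $G=\varepsilon\xi(X)$ with $\xi(X)\sim N(0,\Sigma)$ and $\Sigma\ne0$. Taking the infimum over all shared-score rules,*

$$\lim_{\varepsilon\downarrow0}\ \inf\ \frac{\sum_j\mathcal E_j^2}{\sum_j\mathcal E_j^2(\mathrm{WCP})}
=1-\frac{V(\Sigma)}{\operatorname{tr}\Sigma}\ \ge\ \frac{\sum_{i\ge5}\lambda_i}{\sum_i\lambda_i}.$$

Consider 100 tasks with equal variances and pairwise correlation $0.3$. In this limit, the average difficulty removes $30.7\%$ of the squared error, and no score removes more than $32.8\%$. For 100 independent tasks the ceiling is $4\%$.

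### 4.3 Main result II: any number of tasks, at any spread

Anonymous (2026) motivates transfer through a latent difficulty common to the tasks. We add task-specific variation to that model:

$$G_j=a_j(\Lambda)+\xi_j. \tag{4}$$

Here $\Lambda$ and the $\xi_j$ are real functions of $X$, and each $a_j$ is monotone. The $\xi_j$ are i.i.d. $N(0,\sigma^2)$ and independent of $\Lambda$.

The *latent rule* uses $D=\Lambda$ and $h_j=e^{a_j}$. It gives every task the same error $\mathcal E_\sigma>0$, which depends only on $F,\alpha,\sigma$. When all $a_j$ vanish, it is WCP. Let $K(\sigma)$ be the smallest number such that

$$\sum_{j=1}^m\mathcal E_j^2\ \ge\ \big(m-K(\sigma)\big)\,\mathcal E_\sigma^2$$

for every $m$, every model (4) and every shared-score rule.

**Theorem 4 (bounded gain over the latent difficulty).** *For every $\sigma>0$, $K(\sigma)$ is finite. Moreover,*

$$\lim_{\sigma\downarrow0}K(\sigma)=c_*.$$

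The limit depends on neither the noise law nor the coverage level. The competing score may use every $\xi_j$, yet it removes only an $O(1/m)$ fraction of the error left by $\Lambda$.

### 4.4 Other distributions and other links

The next bound uses the original, $D$-stratified criterion $\mathrm{CCE}_j^2=\operatorname{Var}(\mathbb E[\pi_j\mid D])$. It needs no scale model.

**Proposition 5.** *Suppose the WCP coverage functions $\pi_j$ are independent, have mean $\tau$, and each take values in an interval of length $w\le1$. If every $\mathbb E[\pi_j\mid D]$ is monotone in $D$, then*

$$\sum_j\mathrm{CCE}_j^2(\mathrm{WCP})\le w^2.$$

Thus the stratified error available for DC-CP to remove has root mean square at most $w/\sqrt m$ across tasks.

DC-CP also permits nonmonotone links. If each link is monotone on at most $k$ intervals partitioning the line, their joint range lies in a union of $N=1+m(k-1)$ chains.

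**Proposition 6.** *Put $y=2+\log N$. A union of $N$ chains explains at most the variance of the leading $\lceil2y+4\log y\rceil$ principal components of a Gaussian vector. For $\Sigma=I_m$ and fixed $k\ge2$, the optimal explained variance with $k$-piece links is $(2+o(1))\log m$ as $m\to\infty$.*

## 5 Discussion and conclusion

A difficulty score can serve many tasks to the extent that their difficulties share a dominant direction. Beyond that direction, monotone links recover at most three further components' worth of variance. The spectrum of the tasks' log-difficulties therefore bounds the benefit of reuse before any score is trained.

Two limitations remain.

(i) *The real constant is not identified.* Four is the exact number of principal components, but $c_*$ is located only in $(3.749,4]$. We also do not evaluate $K(\sigma)$ at fixed $\sigma$.

(ii) *Covariance alone is insufficient.* For uniform $U$, the standardized indicators $\mathbf 1\{U\le\delta^j\}$, $j\le m$, lie on a chain, while their covariance tends to $I_m$ as $\delta\downarrow0$. Fourth moments do suffice for a weaker bound. By Lemma 8, any centered vector with $\|\langle\theta,\xi\rangle\|_4\le s|\theta|$ for all $\theta$ has explained variance at most $Cs^2$.

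## A Maximal inequalities on chains

We use Harris's inequality (Harris, 1960): under a product measure, nonnegative coordinatewise nondecreasing functions satisfy $\mathbb E g_1g_2\ge\mathbb E g_1\,\mathbb E g_2$. The inequality reverses if one function is nonincreasing.

**Lemma 7.** *Let $\xi_1,\dots,\xi_m$ be independent, with $\mathbb Ee^{t\xi_j}\le e^{t^2/2}$ for all real $t$. For every finite chain $\Gamma$, there is a random variable $U\ge0$ such that*

$$\max_{\gamma\in\Gamma}\big(2\langle\xi,\gamma\rangle-|\gamma|^2\big)\le2U,\qquad 
\mathbb EU\le2,\qquad \mathbb Ee^{sU}\le(1-s)^{-2}\quad(0<s<1).$$

*Proof.*

**Step 1 (a nonnegative chain).** Let $0=\theta_0\le\theta_1\le\dots\le\theta_n$ coordinatewise, and set

$$M=\max_k\big(\langle\theta_k,\xi\rangle-|\theta_k|^2/2\big),\qquad 
\mathcal L_k=\frac{e^{\langle\theta_k,\xi\rangle}}{\mathbb Ee^{\langle\theta_k,\xi\rangle}}.$$

Let $P_k$ be the product measure with density $\mathcal L_k$ relative to the law of $\xi$. Fix $x\ge0$. The events $A_k=\{\max_{i\le k}\mathcal L_i>e^x\}$ are increasing in $\xi$, and $A_0$ is empty. The ratio $\mathcal L_k/\mathcal L_{k-1}$ is also increasing, with mean one under $P_{k-1}$. Harris's inequality gives $P_k(A_{k-1})\ge P_{k-1}(A_{k-1})$. Hence

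$$e^x\,\mathbb P(A_k\setminus A_{k-1})\le P_k(A_k)-P_k(A_{k-1})\le P_k(A_k)-P_{k-1}(A_{k-1}).$$

Summing gives $\mathbb P(A_n)\le e^{-x}$. The moment assumption gives $\{M>x\}\subset A_n$. Thus $M$ is stochastically dominated by a standard exponential variable.

**Step 2 (splitting signs).** The assumptions are invariant under sign changes, so take $\Gamma$ to be coordinatewise ordered. Write $\gamma=\gamma^+-\gamma^-$. The two parts have disjoint supports, so

$$\langle\xi,\gamma\rangle-\tfrac12|\gamma|^2
=\big(\langle\xi,\gamma^+\rangle-\tfrac12|\gamma^+|^2\big)+\big(\langle-\xi,\gamma^-\rangle-\tfrac12|\gamma^-|^2\big).$$

Both $\{\gamma^+\}\cup\{0\}$ and $\{\gamma^-\}\cup\{0\}$ are chains as in Step 1. Let $M^+$ and $M^-$ be the corresponding maxima for $\xi$ and $-\xi$, and put $U=M^++M^-$. Then $\mathbb EU\le2$. Since $M^+$ increases and $M^-$ decreases in $\xi$, Harris's inequality gives

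$$\mathbb Ee^{sU}\le\mathbb Ee^{sM^+}\,\mathbb Ee^{sM^-}\le(1-s)^{-2}.\qquad\square$$

**Lemma 8.** *Let $\Gamma$ be a finite chain. Suppose $S_0=0$ and $\|S_\gamma-S_{\gamma'}\|_4\le s|\gamma-\gamma'|$ on $\Gamma\cup\{0\}$. For $\kappa,r>0$ and an absolute constant $C$,*

$$\mathbb E\max_{\gamma\in\Gamma,\,|\gamma|>r}(S_\gamma-\kappa|\gamma|^2)_+\le\frac{Cs^4}{\kappa^3r^2},\qquad
\mathbb E\max_{\gamma\in\Gamma}(S_\gamma-\kappa|\gamma|^2)_+\le\frac{Cs^2}{\kappa}.$$

*Maxima over empty sets are read as zero.*

*Proof.* Successive increments along a chain have nonnegative inner products. Thus ordered points in the ball of radius $r$ satisfy

$$\sum_i|\gamma_{i+1}-\gamma_i|^2\le4r^2.$$

A maximal $r2^{-k}$-separated subset of this part of $\Gamma$ therefore has at most $1+4^{k+1}$ points. Use these sets as nets for $k\ge1$, and use $\{0\}$ for $k=0$. Join each net point to a nearest point of the preceding net. For $H(r)=\max_{|\gamma|\le r}|S_\gamma|$, this gives

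$$\|H(r)\|_4\le sr\sum_{k\ge1}(1+4^{k+1})^{1/4}\,2^{1-k}\le Csr.$$

Now use $(a-b)_+\le a^4/b^3$ for $a\ge0$, $b>0$. The shell $2^kr<|\gamma|\le2^{k+1}r$ contributes at most

$$\frac{\mathbb EH(2^{k+1}r)^4}{(\kappa4^kr^2)^3}\le\frac{Cs^4}{\kappa^34^kr^2}.$$

Summing over $k\ge0$ proves the first bound. For the second, take $r=s/\kappa$ and add $\mathbb EH(r)$. $\square$

## B Proofs of the results

### B.1 Proof of Theorem 2

**Step 1 (upper bound on $c_*$).** Lemma 7 gives $V(I_m)\le4$.

**Step 2 (lower bound on $c_*$).** Let $W$ be two-sided standard Brownian motion. Janson et al. (2010, Equations (1.8) and (2.5)) give, for $a,b>0$,

$$\mathbb E\max_{t\in\mathbb R}\big(aW(t)-bt^2\big)=\Big(\frac{a^4}{2b}\Big)^{1/3}\mu,\qquad \mu=0.996193\ldots \tag{5}$$

Fix $L>0$ and positive integers $A,n$. Index $m=2An$ coordinates by $-An<j\le An$, and realize them as

$$\xi_j=\sqrt n\,\big(W(j/n)-W((j-1)/n)\big).$$

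Let $p(t)$ be $t+\frac12$ clipped to $[0,1]$. For $-An\le k\le An$, define

$$\gamma_{k,j}=\sqrt{L/n}\,\big(\mathbf 1\{j\le k\}-1+p(j/n)\big).$$

Every coordinate is nondecreasing in $k$, so these points form a chain. They satisfy

$$\langle\xi,\gamma_k\rangle=\sqrt L\,W(k/n)+\langle\xi,\gamma_0\rangle,$$

and the last term has mean zero. As $n\to\infty$, uniformly in $k$,

$$|\gamma_k|^2=LQ(k/n)+o(1),\qquad Q(t)=\int_{-\infty}^tp^2+\int_t^\infty(1-p)^2.$$

Here $Q(0)=1/12$, and $Q'(t)=2p(t)-1$ is $2t$ clipped to $[-1,1]$. Hence $Q(t)\le1/12+t^2$. Let $n\to\infty$ by dominated convergence, and then $A\to\infty$ by monotone convergence. By (5),

$$c_*\ge\mathbb E\max_t\big(2\sqrt L\,W(t)-Lt^2\big)-\frac L{12}=2\mu L^{1/3}-\frac L{12}.$$

Choosing $L=(8\mu)^{3/2}$ gives

$$c_*\ge\frac{8\sqrt2}{3}\,\mu^{3/2}>3.749.$$

**Step 3 (general covariance).** Fix $s\ge0$. Decompose $\xi=a+\eta$ into independent centered Gaussian vectors. In the eigenbasis of $\Sigma$, give $a$ the variances $(\lambda_i-s)_+$ and $\eta$ the variances $\min(\lambda_i,s)$. Then

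$$\operatorname{dist}(\xi,\Gamma)^2=|\eta|^2-\max_{\gamma\in\Gamma-a}\big(2\langle\eta,\gamma\rangle-|\gamma|^2\big).$$

Condition on $a$. The set $\Gamma-a$ is a chain, and the maximum is convex in $\eta$. Add to $\eta$ an independent centered Gaussian vector with covariance $sI-\operatorname{Cov}\eta$. By Jensen's inequality and scaling, the expected maximum is at most $c_*s$. Therefore

$$V(\Sigma)\le\sum_i(\lambda_i-s)_++c_*s. \tag{6}$$

Taking $s=\lambda_4$ proves the upper bound in (3). The first principal axis gives the lower bound. Both optimality claims follow by taking $\Sigma=I_m$ and $m\to\infty$. $\square$

### B.2 Proof of Theorem 3

**Step 1 (every rule).** Fix $\delta\in(0,1)$. Since $F$ is monotone and $F'(z)^2=\beta$, there is $x_0>0$ such that

$$(F(z+x)-\tau)^2\ge(1-\delta)\beta\min(x^2,x_0^2)\qquad\text{for all }x.$$

The vector with coordinates $(u_j(D)-z)/\varepsilon$ lies on a chain $\Gamma$. Put $A=x_0/\varepsilon$ and $d=\operatorname{dist}(\xi,\Gamma)$. By (2),

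$$\sum_j\mathcal E_j^2\ge(1-\delta)\beta\varepsilon^2\,\mathbb E\min(d^2,A^2).$$

We remove the truncation uniformly in $\Gamma$. If $\operatorname{dist}(0,\Gamma)\ge A/2$, the expectation is at least $(A/4)^2\,\mathbb P(|\xi|\le A/4)$. This exceeds $\operatorname{tr}\Sigma$ for large $A$.

Otherwise $d\le|\xi|+A/2$, so $d>A$ implies $|\xi|>A/2$ and $d\le2|\xi|$. Truncation then costs at most $4\,\mathbb E[|\xi|^2;\,|\xi|>A/2]$, which tends to zero. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$,

$$\liminf_{\varepsilon\downarrow0}\ \inf\ \frac{\sum_j\mathcal E_j^2}{\beta\varepsilon^2}\ge\operatorname{tr}\Sigma-V(\Sigma).$$

**Step 2 (attainment).** Take a finite chain, listed in order. Let $D$ be the index of a point nearest to $\xi$, and call that point $\gamma$. Subtract $\mathbb E\gamma$ from $\gamma$. This preserves monotonicity in $D$ and does not increase $\mathbb E|\xi-\gamma|^2$.

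Use the links $h_j=e^{\varepsilon\gamma_j}$. Since $F$ is Lipschitz, dominated convergence gives, for each fixed $t$,

$$\mathbb EF\big(z+\varepsilon(t+\gamma_j-\xi_j)\big)=\tau+\varepsilon tf(z)+o(\varepsilon).$$

Hence $\log q_j=z+o(\varepsilon)$. A second application of dominated convergence yields

$$\sum_j\mathcal E_j^2=\beta\varepsilon^2\,\mathbb E|\xi-\gamma|^2+o(\varepsilon^2).$$

Optimizing the chain matches Step 1. The case $\gamma=0$ gives $\beta\varepsilon^2\operatorname{tr}\Sigma+o(\varepsilon^2)$ for WCP. The final inequality is Theorem 2. $\square$

### B.3 Proof of Theorem 4

Write $\eta$ for a scalar $N(0,\sigma^2)$ variable. Let $u_0$ be the unique solution of $\mathbb EF(u_0-\eta)=\tau$, so that $\mathcal E_\sigma^2=\operatorname{Var}F(u_0-\eta)$. As $\sigma\downarrow0$, we have $u_0\to z$ and, by dominated convergence, $\mathcal E_\sigma^2\sim\beta\sigma^2$.

**Step 1 (using marginal calibration).** Define

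$$k(u)=\mathbb Ef(u-\eta)>0,\qquad b(u)=\frac{\mathbb E[F(u-\eta)f(u-\eta)]}{k(u)}.$$

Put $b_0=b(u_0)$ and $\rho=(F-b_0)^2$. Any variable $\pi$ with mean $\tau$ satisfies

$$\mathbb E(\pi-\tau)^2=\mathbb E(\pi-b_0)^2-(\tau-b_0)^2.$$

Apply this to both the given rule and the latent rule. With $\gamma_j=u_j(D)-a_j(\Lambda)-u_0$,

$$m\mathcal E_\sigma^2-\sum_j\mathcal E_j^2=\mathbb E\sum_j\big[\rho(u_0-\xi_j)-\rho(u_0+\gamma_j-\xi_j)\big].$$

Set

$$\Delta(t)=\mathbb E\big[\rho(u_0+t-\eta)-\rho(u_0-\eta)\big],$$
$$R(x,t)=\rho(u_0-x)-\rho(u_0+t-x)+\Delta(t).$$

For deterministic $\gamma$, let $S_\gamma=\sum_jR(\xi_j,\gamma_j)$ and $B_\gamma=\sum_j\Delta(\gamma_j)$. The summands of $S_\gamma$ are independent and centered.

Conditionally on $\Lambda$, the rule's vector $\gamma$ lies on a fixed chain and the law of $\xi$ is unchanged. Thus

$$K(\sigma)\,\mathcal E_\sigma^2\le\sup_{m,\Gamma}\ \mathbb E\max_{\gamma\in\Gamma}(S_\gamma-B_\gamma). \tag{7}$$

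**Step 2 (curvature).** The number $b(u)$ is the mean of $F(w)$ under the density proportional to

$$f(w)\exp\big(uw/\sigma^2-w^2/(2\sigma^2)\big).$$

Therefore $b'(u)=\operatorname{Cov}_u(F(w),w)/\sigma^2$. This is positive because $F$ is nondecreasing and is not almost surely constant under that density. Also,

$$\Delta'(t)=2k(u_0+t)\big(b(u_0+t)-b_0\big).$$

Hence $\Delta'$ has the sign of $t$, and $\Delta''(0)>0$. With $\psi=\arctan$, it follows that

$$\Delta(t)\ge\kappa\,\psi(t)^2\quad\text{for all }t,\text{ for some }\kappa=\kappa(\sigma)>0. \tag{8}$$

Next, $\rho''=2f^2+2(F-b_0)f'$ is bounded in absolute value by $C/(1+x^2)$, uniformly in $\sigma$. Since $b_0\to\tau$ as $\sigma\downarrow0$,

$$\Delta''(t)=\mathbb E\rho''(u_0+t-\eta)\to2\beta\quad\text{as }(\sigma,t)\to(0,0). \tag{9}$$

By (9) and the sign of $\Delta'$, one $\kappa>0$ works in (8) for all sufficiently small $\sigma$.

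**Step 3 (increments and finiteness).** The derivative $\partial_tR(\eta,t)$ is the centered version of

$$\eta\int_0^1\rho''(u_0+t-v\eta)\,dv. \tag{10}$$

The inequality $1+t^2\le2(1+(t+y)^2)(1+y^2)$ gives

$$\|\partial_tR(\eta,t)\|_4\le\frac{s_\sigma}{1+t^2},\qquad s_\sigma=C\,\big\|\eta(1+u_0^2+\eta^2)\big\|_4.$$

This constant is finite for every $\sigma$ and is $O(\sigma)$ as $\sigma\downarrow0$.

Independent centered variables satisfy $\mathbb E(\sum_jY_j)^4\le3(\sum_j\|Y_j\|_4^2)^2$. Integrating in $t$, with $\psi$ applied coordinatewise,

$$\|S_\gamma-S_{\gamma'}\|_4\le2s_\sigma|\psi(\gamma)-\psi(\gamma')|. \tag{11}$$

Apply Lemma 8 to the chain $\psi(\Gamma)$. By (8) and (11), the right side of (7) is at most $Cs_\sigma^2/\kappa$. Thus $K(\sigma)<\infty$.

**Step 4 (extracting the linear term).** Fix $\delta\in(0,1)$. Let $\tilde t$ denote $t$ clipped to $[-\sqrt\sigma,\sqrt\sigma]$. For small $\sigma$, (9) and the sign of $\Delta'$ give

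$$\Delta(t)\ge\Delta(\tilde t)\ge(1-\delta)\beta\tilde t^{\,2}.$$

Apply this bound to $(1-\delta)B_\gamma$ and apply (8) to $\delta B_\gamma$. With $T_\gamma=S_\gamma-2\beta\langle\xi,\tilde\gamma\rangle$,

$$S_\gamma-B_\gamma\le\beta\big(2\langle\xi,\tilde\gamma\rangle-(1-\delta)^2|\tilde\gamma|^2\big)+\big(T_\gamma-\delta\kappa|\psi(\gamma)|^2\big)_+. \tag{12}$$

The clipped points form a chain. By scaling, the expected maximum of the first term is at most $c_*\beta\sigma^2/(1-\delta)^2$.

**Step 5 (the remainder).** Split $\Gamma$ into two subchains.

On the first, $\max_j|\gamma_j|\le\sqrt\sigma$, so $\tilde\gamma=\gamma$. The derivative of a summand of $T_\gamma$ is the centered version of (10) with $\rho''$ replaced by $\rho''-2\beta$. By dominated convergence, its $L^4$ norm is $o(\sigma)$, uniformly for $|t|\le\sqrt\sigma$. Since $\psi'\ge1/2$ on $[-1,1]$, the process $T$ satisfies (11) on this subchain and at $0$, with constant $o(\sigma)$. The second bound of Lemma 8 gives a contribution of $o(\sigma^2)$.

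On the second subchain, $|\psi(\gamma)|>\sqrt\sigma/2$ for $\sigma\le1$. For all $t,t'$ we have $|\tilde t-\tilde t'|\le2|\psi(t)-\psi(t')|$, so $T$ satisfies (11) with constant $O(\sigma)$. The first bound of Lemma 8 gives a contribution of $O(\sigma^4/\sigma)=o(\sigma^2)$.

Both estimates are uniform in $m$ and $\Gamma$. Combining (7) and (12), and letting $\delta\downarrow0$, gives $\limsup_{\sigma\downarrow0}K(\sigma)\le c_*$.

**Step 6 (matching lower bound).** Take $a_j\equiv0$. Theorem 3 with $\Sigma=I_m$ gives $\liminf_{\sigma\downarrow0}K(\sigma)\ge V(I_m)$ for every $m$. Taking the supremum over $m$ finishes the proof. $\square$

### B.4 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Put $\xi_j=\pi_j-\tau$ and $\gamma=\mathbb E[\xi\mid D]$. By assumption, $\gamma$ lies on a chain. Hoeffding's lemma shows that $2\xi/w$ satisfies the hypothesis of Lemma 7. Therefore

$$\sum_j\mathrm{CCE}_j^2=\mathbb E|\gamma|^2=\mathbb E\big(2\langle\xi,\gamma\rangle-|\gamma|^2\big)\le4\cdot\frac{w^2}{4}=w^2.\qquad\square$$

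*Proof of Proposition 6.* First let $\Sigma=I_m$. Lemma 7 provides variables $U_1,\dots,U_N$, one for each chain. Take $s=1-1/y$. Jensen's inequality gives

$$\mathbb E\max_iU_i\le\frac1s\log\sum_i\mathbb Ee^{sU_i}\le\frac{y}{y-1}\,(y-2+2\log y)\le y+2\log y,$$

where the last step uses $2\log y\le y$. The explained variance is thus at most $r=\lceil2y+4\log y\rceil$.

Unions of $N$ chains are preserved by translations and dilations. The proof of (6) therefore applies with $r$ in place of $c_*$. Choosing $s=\lambda_r$ there gives the bound $\lambda_1+\dots+\lambda_r$. For fixed $k\ge2$ and $N=1+m(k-1)$, we have $r=(2+o(1))\log m$.

For the lower bound, let $D=\arg\max_j\xi_j$ and $\mu_m=\mathbb E\max_j\xi_j$. Use the unimodal log-links $\gamma_j=\mu_m\mathbf 1\{D=j\}$. Their explained variance is

$$\mathbb E\big(2\langle\xi,\gamma\rangle-|\gamma|^2\big)=\mu_m^2=(2+o(1))\log m.\qquad\square$$
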